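\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sm}{\mathrm{smCE}}
\newcommand{\spread}{\mathsf{S}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Distribution-free calibration guarantees for\\ Bayesian binning and Bayesian trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
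\maketitle

\begin{abstract}
We prove that Bayesian averaging over binnings gives approximately calibrated predictions of a binary label under every data distribution, even if all the models being averaged are wrong. Averages of calibrated predictors are in general miscalibrated, so guarantees for a single binning do not apply. For a uniform prior over $M$ partitions of an arbitrary feature space into at most $B$ bins, the expected distance from the posterior predictive to a perfectly calibrated predictor is $O\big((\log M/n)^{1/4}+\sqrt{B\log n/n}\big)$. For other priors, the information gain replaces $\log M$. The same $n$ points are used to weight the partitions and to estimate the bin probabilities. We show that the exponent $1/4$ cannot be improved, whereas selecting one partition gives exponent $1/2$. We also treat bins placed at empirical quantiles. Unlike for histogram binning, this form of double dipping can destroy calibration. The guarantee returns if a vanishing fraction of the points is left out of the quantile computation, or if the labels are noisy. With three classes, Bayesian binning is not distribution-free calibrated.
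\end{abstract}

\section{Introduction}

A probability forecast is calibrated if, among the cases in which it equals $v$, the predicted event has frequency $v$. \citet{dawid} showed that a Bayesian forecaster is calibrated in the long run when the data come from the forecaster's own model. His theorem is silent about what happens when the model is wrong.

Distribution-free (DF) guarantees address this concern, since they hold for every distribution of i.i.d.\ data. \citet{gr} proved such a guarantee for histogram binning \citep{ze}. They asked whether one is also possible for isotonic regression, probability estimation trees, random forests and Bayesian binning. The first two methods output a single partition with one estimate per bin. The last two average over many partitions, which raises a different difficulty: averaging does not preserve calibration. This paper studies Bayesian averaging.

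Let $Z=(X,Y)$ and $Z_i=(X_i,Y_i)$, $i\ge 1$, be independent draws from a distribution $P$ on $\Xcal\times\{0,1\}$. We observe $Z_1,\dots,Z_n$, with empirical distribution $P_n$. We write $PF$ for the expectation of $F(Z)$ over the test point alone, $\E$ for expectation over the data, and $\norm{\cdot}$ for the $L^2(P)$ norm. A predictor is a measurable map $f:\Xcal\to[0,1]$. For $z=(x,y)$, the probability that $f$ assigns to the label $y$ is $f[z]=yf(x)+(1-y)(1-f(x))$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\begin{definition}[Bayesian binning]\label{def:bb}
Let $\Mcal$ be a countable family of measurable partitions of $\Xcal$, where partition $m$ has $B_m<\infty$ bins, and let $\pi$ be a prior on $\Mcal$. Given $m$, the probability of $Y=1$ is modeled as constant in each bin $b$. These probabilities have independent $\mathrm{Beta}(a_{b1},a_{b0})$ priors, whose parameters may depend on $m$ and lie in $[a,1]$ for some $a>0$. Let $Q_m$ be the marginal likelihood of the labels given the features under $m$. Let $N_{by}$ be the number of points with label $y$ in bin $b$, and $N_b=N_{b0}+N_{b1}$. Bayesian binning outputs the posterior predictive
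\[
h=\sum_m w_m p_m,\qquad w_m\propto\pi_mQ_m,\qquad
p_m(x)=\frac{N_{b1}+a_{b1}}{N_b+a_{b0}+a_{b1}}\quad\text{for }x\in b .
\]
We write $\av{\xi_m}=\sum_m w_m\xi_m$ for posterior averages, and set $\Lambda=\log(2(n+1)/a)$.
\end{definition}

If $\Mcal$ consists of decision trees, this is Bayesian CART \citep{buntine,cgm}. If $\Mcal$ consists of uniform-mass binnings of a score $g(X)$ with different numbers of bins, it is Bayesian binning into quantiles (BBQ) \citep{bbq}. In that case $\Mcal$ depends on the data. We take $\Mcal$ and the priors to be fixed unless we say otherwise.

\begin{definition}[Calibration errors]
A predictor $f$ is calibrated if $P(Y=1\mid f(X))=f(X)$ almost surely. The distance from calibration \citep{bghn}, in its $L^2$ form, and the smooth calibration error \citep{kf} of a predictor $h$ are
\[
\dist(h)=\inf_{f\text{ calibrated}}\norm{h-f},\qquad
\sm(h)=\sup_\phi P\big[\phi(h(X))(Y-h(X))\big],
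\]
where $\phi$ ranges over $1$-Lipschitz maps $[0,1]\to[-1,1]$. The $\ell_p$-ECE of $h$ is the $L^p(P)$ norm of $P(Y=1\mid h(X))-h(X)$.
\end{definition}

Since $v\mapsto\phi(v)(Y-v)$ is $2$-Lipschitz, we have $\sm(h)/2\le\dist(h)\le\ell_2\text{-ECE}(h)$. We prove upper bounds for $\dist$ and lower bounds for $\sm$. ECE guarantees follow after rounding the predictions, and Example~\ref{ex:xor} shows that they are false without rounding.

\subsection{Prior work on binning and averaging}

\citet{gpr} showed that injective recalibration maps cannot have DF guarantees, and proved a guarantee for binning with sample splitting. \citet{gr} removed the splitting using the Markov property of order statistics. For a single label-dependent binning of a score, \citet{vdla} bound the calibration error in terms of the number of bins. \citet{rbrs} prove a DF bound on the ECE of isotonic regression. All these guarantees concern one partition. On the negative side, \citet{rg} showed that a nontrivial weighted average of distinct calibrated forecasts is never calibrated.

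For Bayesian trees, posterior contraction is known under smoothness assumptions \citep{rvdp}, and \citet{js} study calibration starting from the estimation error within a leaf. We do not know of a DF calibration guarantee for the posterior average over partitions.

Classical results on misspecified models describe concentration around the Kullback--Leibler minimizers for a fixed $P$ \citep{berk,kvdv}. This does not suffice when very different partitions are equally good, or nearly so. Misspecified posteriors can also be inconsistent \citep{gl,gvo}. It is known that, given a few competing models, the posterior tends to commit to one of them even when they are equally wrong \citep{minka,yz,hm}. \citet{cr} prove a related property of empirical risk minimizers over Donsker classes. We need a finite-sample form of this phenomenon that is uniform in $P$ and allows exponentially many models. Our starting point is the connection between posterior variance and the generalization gap, which underlies WAIC \citep{watanabe} and is closely related to the identity of \citet{aminian}.

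\subsection{Our contribution}

Theorem~\ref{thm:main} is a DF calibration guarantee for Bayesian binning, for every prior and every sample size. It requires no smoothness, no lower bound on bin masses, and no uniqueness of the best partition. The partitions are arbitrary, so the model can be learned and calibrated on a single sample.

Theorem~\ref{thm:lower} shows that the fourth-root rate in this guarantee is correct up to a logarithmic factor. In the worst case, then, the calibration error of the Bayesian average is about the square root of that of a single selected partition.

Theorem~\ref{thm:quantile} and Example~\ref{ex:dip} address bins that are placed using the same data. Here the conclusion of \citet{gr} does not carry over: Bayesian averaging of two quantile binnings can remain miscalibrated as $n\to\infty$. We prove a DF guarantee when a few points take no part in placing the bin edges, although all labels are still used. We also prove a guarantee for unmodified BBQ when the labels are noisy.

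\textbf{Organization.} Section~\ref{sec:avg} explains what averaging does to calibration. Section~\ref{sec:main} contains the key lemmas and main results. Section~\ref{sec:counter} gives two counterexamples. Longer proofs are in Appendix~\ref{app}.

\section{Averaging breaks calibration}\label{sec:avg}

Let $f_m(x)=P(Y=1\mid X\in b)$ for $x$ in bin $b$ of partition $m$, with $f_m=1/2$ on bins of mass zero. Each $f_m$ is calibrated. The next proposition, a quantitative form of the observation of \citet{rg}, shows that an average of these predictors is nearly calibrated only if they nearly agree.

\begin{proposition}\label{prop:pool}
Let $(f_m)$ be calibrated predictors and $w$ any probability vector. Put $\bar f=\sum_m w_mf_m$ and $s=\sum_m w_m\norm{f_m-\bar f}^2$. Then $s\le\sm(\bar f)\le2\,\dist(\bar f)\le 2\sqrt s$.
\end{proposition}
\begin{proof}
Calibration gives $P[f_mY]=P[f_m^2]$, so $P[\bar f(Y-\bar f)]=s$. Take $\phi(v)=v$. For the last inequality, some $m$ has $\norm{f_m-\bar f}^2\le s$.
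\end{proof}

\begin{example}\label{ex:and}
Let $X=(X^1,X^2)$ be uniform on $\{0,1\}^2$ and $Y=X^1X^2$. Partition $m\in\{1,2\}$ splits on $X^m$, so $f_m=X^m/2$. A forest that weights the two stumps equally has $s=1/32$. It is miscalibrated even if its leaf probabilities are known exactly.
\end{example}

A second effect is specific to the ECE. A partition with a tiny weight still changes the last digits of the prediction, and the ECE conditions on those digits.

\begin{example}\label{ex:xor}
Keep the same features and partitions, let $Y=X^1+X^2 \bmod 2$, and run Bayesian binning with uniform priors. Both weights are positive. By the central limit theorem, with probability tending to one, each $p_m$ takes two distinct values. Points with different labels differ in exactly one coordinate, so $h(X)$ then determines $Y$. Since $h\to1/2$, we get $\ell_1\text{-ECE}(h)\to1/2$ in probability, although $\dist(h)\to0$.
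\end{example}

Rounding removes the second effect but not the first. For the first we must control the \emph{posterior spread}
\[
\spread=\av{\norm{p_m-h}^2}.
\]

\section{Distribution-free analysis of Bayesian binning}\label{sec:main}

We begin with an informal argument. The two partitions in Example~\ref{ex:and} are equally good, so one might expect the posterior to weight them equally. However, their log Bayes factor behaves like a centered random walk and has typical size $\sqrt n$. The posterior is therefore divided only with probability of order $n^{-1/2}$.

With many partitions we cannot take a union bound over pairs, since each pair may tie with probability $n^{-1/2}$. We instead examine the effect of one more observation. If the posterior is divided among predictors that disagree, a new point moves weight toward those that predicted its label well. The updated posterior then fits this point better than the old posterior did. By exchangeability, it fits all the training points equally well on average. A large spread thus forces a large generalization gap, which is impossible if the posterior has taken little information from the data.

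\subsection{Key lemmas on the posterior spread}

The first lemma makes this argument precise for an arbitrary Bayesian model of a binary label, on average over a window of sample sizes.

\begin{lemma}\label{lem:general}
Let $\Pi$ be any prior on a jointly measurable family of predictors $f:\Xcal\to(0,1)$. Let $\Pi_t$ be the posterior after $t$ points, $h_t=\int f\,d\Pi_t$, and $K_t=\E\,\KL(\Pi_t\|\Pi)$. For every $P$ and all $n,r\ge1$,
\[
\frac1r\sum_{t=n}^{n+r-1}\E\int\norm{f-h_t}^2\,d\Pi_t(f)\le\frac1r+\max_{n<t\le n+r}\sqrt{\frac{K_t}{2t}}.
\]
\end{lemma}

Hence, if $K_t=o(t)$, the posterior predictive is close to a single posterior draw at most sample sizes. It is then nearly calibrated whenever the draws are. To obtain a bound at \emph{each} sample size we must also rule out a posterior that is passing from one model to another at exactly that time. For this we use the logarithmic loss, since that is the loss the posterior optimizes. For a distribution $\nu$ on $\Xcal\times\{0,1\}$, let
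\[
H_m(\nu)=\sum_{b,y}\nu(b,y)\log\frac{\nu(b,0)+\nu(b,1)}{\nu(b,y)}
\]
be the conditional entropy of the label given the bin of partition $m$.

\begin{lemma}\label{lem:step}
Let $1\le r\le n$, and suppose that the partitions and priors are determined by $Z_1,\dots,Z_{n-r}$. Let $\av{\cdot}'$ denote the average under the posterior $w'$ obtained by updating $w$ with $Z_{n+1}$. Let $P'$ be the empirical distribution of $Z_{n-r+1},\dots,Z_{n+1}$. For every $\tau\in(0,1]$,
\[
\tfrac12\,\E\,\spread\le\E\av{-P\log(p_m[Z]+\tau)}-\E\av{H_m(P')}'+2\tau .
\]
\end{lemma}

The right side is a test loss minus a training loss. Fixed partitions correspond to $r=n$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Consider Bayesian binning with any fixed $\Mcal$ and $\pi$, and any distribution $P$. Suppose that $\E\,\KL(w\|\pi)\le K$ and $\E\av{B_m}\le B$ at sample sizes $n$ and $n+1$. Then
\begin{equation}\label{eq:main}
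\E\big[\dist(h)^2\big]\le\E\av{\norm{h-f_m}^2}\le C\left(\sqrt{\frac Kn}+\frac{B\Lambda}{n}\right).
\end{equation}
In particular, for finite $\Mcal$, \eqref{eq:main} holds for all $P$ with $K=\max_m\log(1/\pi_m)$ and $B=\max_mB_m$. For a uniform prior on $M$ partitions this is $K=\log M$.
\end{theorem}

For example, there are at most $(4dT)^B$ decision trees with at most $B$ leaves on $d$ features with $T$ candidate thresholds each. Bayesian CART with uniform priors therefore satisfies $\E\,\dist(h)^2\le C(\sqrt{B\log(4dT)/n}+B\log(2n)/n)$ for every $P$, with no held-out data. Similarly, take any family of scores described by $k$ bits, followed by $B$ fixed-width bins. With a uniform prior on the scores, the theorem applies with $K=k\log2$.

The next corollary gives a guarantee in the sense of \citet{gr}. It also shows that the usual square-root rate holds for twice differentiable test functions.

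\begin{corollary}\label{cor}
(a) Suppose $\E\,\dist(h)^2\le\gamma^4$ with $0<\gamma\le1$. Draw $U\sim\mathrm{Unif}[0,1]$ once, round $h$ to the nearest point of $\gamma(\Z+U)$, and clip to $[0,1]$. The result $\tilde h$ has $\E[\ell_1\text{-ECE}(\tilde h)]\le4\gamma$. Hence $\tilde h$ is $(4\gamma/\alpha,\alpha)$-marginally calibrated: $|P(Y=1\mid\tilde h(X))-\tilde h(X)|\le4\gamma/\alpha$ with probability at least $1-\alpha$ over the data, $U$ and $X$.

(b) In the setting of Theorem~\ref{thm:main}, with the supremum over all $\phi$ such that $|\phi|,|\phi'|,|\phi''|\le1$,
\[
\E\sup_\phi\big|P[\phi(h(X))(Y-h(X))]\big|\le C\sqrt{(K+B\Lambda)/n}.
\]
\end{corollary}

For comparison, suppose that one of $M$ partitions is selected by an arbitrary data-dependent rule $\hat m$. Lemmas~\ref{lem:det} and~\ref{lem:conc} in the appendix give $\E[\ell_2\text{-ECE}(p_{\hat m})^2]\le C(\log M+B)/n$. The square root in \eqref{eq:main} is thus the cost of averaging. The following theorem shows that this cost is real.

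\begin{theorem}\label{thm:lower}
Consider Bayesian binning with uniform priors on the partitions and on the bin probabilities.

(a) In Example~\ref{ex:and}, where $M=B=2$, we have $\Pr(\sm(h)\ge1/64)\ge c/\sqrt n$ for all large $n$.

(b) There are absolute constants $c_1,B_0>0$ with the following property. For each $B\ge B_0$ and all large $n$, there are a distribution and a family of $M_n$ partitions into $B$ bins such that, as $n\to\infty$,
\[
\frac{\log M_n}{n}\to\lambda:=\frac{c_1}{B^4}
\qquad\text{and}\qquad
\Pr\left(\sm(h)\ge\frac{c\,\lambda^{1/4}}{\log(1/\lambda)}\right)\to1 .
\]
\end{theorem}

Part (a) matches \eqref{eq:main} up to a constant for two partitions. It also rules out the exponentially small failure probabilities that hold for histogram binning. Part (b) shows that the fourth root is not caused only by rare ties or by the choice of the $L^2$ distance. In that setting Theorem~\ref{thm:main} gives $\limsup_n\E\,\dist(h)\le C\lambda^{1/4}$, while a single selected partition has error $O(\lambda^{1/2})$.

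We finally let the bins depend on the data, as they do in BBQ.

\begin{theorem}\label{thm:quantile}
Fix a score $g:\Xcal\to[0,1]$. Suppose that each of $M$ partitions divides $[0,1]$ into at most $B$ intervals and bins $x$ according to $g(x)$. All $n$ points are used to compute $w_m$ and $p_m$.

(a) Let $1\le r\le n$ and let $\pi$ be uniform. Let the intervals and the Beta parameters in $[a,1]$ be arbitrary functions of $Z_1,\dots,Z_{n-r}$. Then for every $P$,
\[
\E\big[\dist(h)^2\big]\le C\left(\sqrt{\frac{\log M}{r}}+\frac Br+\sqrt{\frac{B\Lambda}{n}}\right).
\]

(b) Let $\pi$, the intervals and the Beta parameters be arbitrary functions of $g(X_1),\dots,g(X_n)$, with the parameters anywhere in $(0,1]$. If $\mathrm{Var}(Y\mid g(X))\ge\kappa>0$ almost surely, then
\[
\E\big[\dist(h)^2\big]\le\frac C\kappa\left(\sqrt{\frac{\log M}{n}}+\frac{B\log(2n)}{n}\right).
\]
\end{theorem}

BBQ takes $M$ and $B$ of order $n^{1/3}$. Part (b) covers the algorithm as published, including its score-dependent Beta parameters, and gives $\E\,\dist(h)=O(\kappa^{-1/2}(\log n/n)^{1/4})$. For part (a), leave $r=\lceil n^{2/3}\rceil$ points out of the quantile computation and keep the Beta parameters above $1/n$. This gives $\E\,\dist(h)=O(n^{-1/6}(\log n)^{1/4})$ for every $P$.

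\section{Two counterexamples}\label{sec:counter}

Our guarantees hold because sampling noise breaks ties between partitions. In the following two settings it fails to do so.

\begin{example}[Double dipping]\label{ex:dip}
Let $g(X)$ be uniform on $[0,1]$, and let $Y=1$ exactly when $5/12<g(X)<7/12$. Let $n$ be a multiple of $3$. One partition cuts the sorted scores after rank $n/3$, the other cuts after rank $2n/3$, and all priors are uniform. With probability tending to one, each partition has one bin with $n/3$ points, all labeled zero, and one bin with $2n/3$ points that contains all the ones. The weights are then exactly $1/2$. So $h$ tends to $1/8$ on the outer thirds and to $1/4$ on the middle third, and
\[
\sm(h)\ge P[h(Y-h)]\to-\tfrac23\cdot\tfrac1{64}+\tfrac13\cdot\tfrac1{16}=\tfrac1{96}.
\]
\end{example}

Thus Theorem~\ref{thm:quantile} needs $r>0$ or $\kappa>0$. Quantile bins have deterministic sizes. This is an advantage for histogram binning, but here it removes the noise that would break the tie. If the same two quantiles are computed from $99\%$ of the points, Theorem~\ref{thm:quantile}(a) gives asymptotic calibration under every distribution.

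\begin{example}[Three classes]\label{ex:three}
Let $X=(y,\sigma)$ be uniform on $\Z_3\times\{+,-\}$, with label $Y=y$. The first partition has bins $\{(y,+),(y+1,-)\}$ and the second has bins $\{(y,-),(y+1,+)\}$. Use a uniform prior on the two partitions and uniform Dirichlet priors in the bins. A bin with class counts $(i,j,0)$ has marginal likelihood $2\,i!\,j!/(i+j+2)!$. The product of the numerators is the same for both partitions. In each partition the bin sizes are $n/3+O_p(\sqrt n)$ and sum to $n$, so Stirling's formula gives $\log(Q_1/Q_2)=O_p(1)$. Hence $w_1w_2$ is bounded away from zero in probability.

Up to $o_p(1)$, the predicted vector $h$ puts mass $1/2$ on the true class and masses $w_1/2$ and $w_2/2$ on the other two. If $e_Y$ is the indicator vector of the label, then $P[h\cdot(e_Y-h)]=w_1w_2/2+o_p(1)$. This functional is Lipschitz in $h$ and vanishes on calibrated predictors, so $h$ stays away from all of them.
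\end{example}

\section{Conclusion}

For binary labels, Bayesian averaging over fixed binnings is asymptotically calibrated under every distribution when the information gain is $o(n)$ and the number of bins is $o(n/\Lambda)$. The reason is the tendency of the posterior to commit to one model. This tendency is usually regarded as a defect, but by Proposition~\ref{prop:pool} an average of calibrated predictors cannot be calibrated without it.

Two questions remain open. We have not decided whether BBQ, with its particular family of uniform-mass binnings, has vanishing distance from calibration uniformly over $P$ when all points are used for the quantiles and labels may be deterministic. Example~\ref{ex:dip} shows that a proof would have to use the structure of that family. Also, Theorem~\ref{thm:lower}(b) uses exponentially many partitions. With only polynomially many, the typical error could be smaller than the root mean square bound in \eqref{eq:main}.

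\appendix
\section{Proofs}\label{app}

We use the Donsker--Varadhan inequality as in information-theoretic generalization bounds \citep{xr}. For a fixed $\pi$, any random distribution $w$ and any random variables $\xi_m$,
\begin{equation}\label{eq:dv}
\E\av{\xi_m}\le\E\,\KL(w\|\pi)+\log\sum_m\pi_m\E e^{\xi_m}.
\end{equation}
The same holds with integrals in place of sums.

\subsection{Proof of Lemma~\ref{lem:general}}

Let $u_t=\E\int Pf[Z]\,d\Pi_t(f)\in[0,1]$. By Bayes' rule, with $z=Z_{t+1}$,
\[
\int f[z]\,d\Pi_{t+1}-\int f[z]\,d\Pi_t=\frac{\int(f[z]-h_t[z])^2\,d\Pi_t}{h_t[z]}\ge\int\big(f(X_{t+1})-h_t(X_{t+1})\big)^2\,d\Pi_t .
\]
The second integral on the left has expectation $u_t$. Since $\Pi_{t+1}$ is symmetric in the data, the first has expectation $\E\int P_{t+1}f[Z]\,d\Pi_{t+1}$. By \eqref{eq:dv} and Hoeffding's lemma, this is at most $u_{t+1}+\sqrt{K_{t+1}/(2(t+1))}$. Now sum over $t$. The differences $u_{t+1}-u_t$ add up to at most one. \qed

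\subsection{Proof of Lemma~\ref{lem:step}}

Let $q_m=p_m[Z_{n+1}]$ and $\bar q=\av{q_m}$, so that $w_m'=w_mq_m/\bar q$. The function $\psi(q)=\log(q+\tau)$ has derivative at least $1/2$ on $[0,1]$. Therefore
\begin{equation}\label{eq:cov}
\av{\psi(q_m)}'-\av{\psi(q_m)}=\frac{\av{(q_m-\bar q)(\psi(q_m)-\psi(\bar q))}}{\bar q}\ge\tfrac12\av{(q_m-\bar q)^2}.
\end{equation}
Because the label is binary, $(q_m-\bar q)^2=(p_m(X_{n+1})-h(X_{n+1}))^2$ for either value of $Y_{n+1}$. So the right side has expectation $\E\,\spread/2$. Also $\E\av{\psi(q_m)}=\E\av{P\log(p_m[Z]+\tau)}$.

It remains to bound $\E\av{\psi(q_m)}'$. Let $N'_{by}$ be the counts among all $n+1$ points. For pairs $(b,y)$ with $N'_{by}\ge1$, put
\[
t_m(b,y)=\frac{N'_{by}-1+a_{by}}{N'_b-1+a_{b0}+a_{b1}} .
\]
Then $q_m$ is the value of $t_m$ at the bin and label of $Z_{n+1}$. In each bin, the defined values of $t_m$ sum to at most one. Both $t_m$ and $w'$ are symmetric functions of the last $r+1$ points, so
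\[
\E\av{\psi(q_m)}'=\E\Big\langle\sum_{b,y}P'(b,y)\log(t_m(b,y)+\tau)\Big\rangle'\le-\E\av{H_m(P')}'+\log(1+2\tau).
\]
The last step is Gibbs' inequality in each bin. Substituting into the expectation of \eqref{eq:cov} proves the lemma. \qed

\subsection{Two auxiliary lemmas}

Define the squared Hellinger distances
\[
D_m=\sum_{b,y}\Big(\sqrt{P_n(b,y)}-\sqrt{P(b,y)}\Big)^2,\qquad
G_m=P\sum_y\Big(\sqrt{f_m[X,y]}-\sqrt{p_m[X,y]}\Big)^2 .
\]
The first lemma is deterministic, so it also applies to data-dependent partitions.

\begin{lemma}\label{lem:det}
For every partition, every sample and every $\tau\in(0,1]$:
\begin{enumerate}
\item[(i)] $nH_m(P_n)\le-\log Q_m\le nH_m(P_n)+B_m\Lambda$.
\item[(ii)] $\ell_2\text{-ECE}(p_m)^2\le\norm{p_m-f_m}^2\le G_m\le8D_m+16B_m/n$. This does not use the lower bound $a$.
\item[(iii)] $-P\log(p_m[Z]+\tau)\le H_m(P)+(2+\log(1/\tau))(2G_m+4\tau)$.
\item[(iv)] $|H_m(P_n)-H_m(P)|\le\sqrt{8D_m}$.
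\end{enumerate}
\end{lemma}

\begin{proof}
(i) The maximized likelihood is $\exp(-nH_m(P_n))$, which gives the first inequality. For parameters in $[a,1]$, the Beta function is at most $1/a_{b0}+1/a_{b1}\le2/a$, so the prior density is at least $a/2$. Moreover,
\[
\int_0^1\theta^k(1-\theta)^{N-k}\,d\theta=\frac{1}{(N+1)\binom Nk}\ge\frac{\max_\theta\theta^k(1-\theta)^{N-k}}{N+1}.
\]
Taking the product over bins gives the second inequality.

(ii) The first inequality is Jensen's and the second is Cauchy--Schwarz. For the third, consider in each bin the vectors $x=(\sqrt{P(b,y)})_y$ and $u=(\sqrt{(N_{by}+a_{by})/n})_y$ in $\mathbb R^2$. The bin contributes $\big|x-u|x|/|u|\big|^2\le4|x-u|^2$ to $G_m$. Now use $(u_y-\sqrt{P_n(b,y)})^2\le1/n$ and sum over bins.

(iii) We use a standard comparison between Kullback--Leibler and Hellinger divergences:
\[
2u^2\log u-u^2+1\le(2+2\log_+u)(u-1)^2\qquad(u\ge0).
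\]
To verify it, consider the right side minus the left side, which vanishes at $u=1$. On $(0,1]$ its derivative is $4(u-1-u\log u)\le0$. On $[1,\infty)$ its derivative starts at zero and its second derivative is $6-4/u-2/u^2\ge0$. Put $u^2=s/t$ with $s=f_m[x,y]$ and $t=p_m[x,y]+\tau$, and multiply by $t$. Since $s/t\le1/\tau$,
\[
s\log(s/t)-s+t\le(2+\log(1/\tau))(\sqrt s-\sqrt t)^2 .
\]
Sum over $y$, using $\sum_y(t-s)\ge0$ and $(\sqrt s-\sqrt t)^2\le2(\sqrt s-\sqrt{t-\tau})^2+2\tau$. Then integrate over $x$.

(iv) View $H_m(\nu)$ as a function of the coordinates $x_{by}=\sqrt{\nu(b,y)}$. Its partial derivatives are $-2x_{by}\log t_{by}$, where $t_{by}=x_{by}^2/(x_{b0}^2+x_{b1}^2)$. Since $t\log^2t\le1$ on $[0,1]$, the squared norm of the gradient is at most $8\sum x_{by}^2$. This is at most $8$ on the nonnegative part of the unit ball, which is convex.
\end{proof}

\begin{lemma}\label{lem:conc}
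Let $\Mcal$ be fixed. Let $w$ be any data-dependent distribution on $\Mcal$ with $\E\,\KL(w\|\pi)\le K$ and $\E\av{B_m}\le B$. Then
\[
\E\av{D_m}\le\frac{2K+3B}{n},\qquad
\E\av{H_m(P)-H_m(P_n)}\le2\sqrt{\frac Kn}+\frac{2K+3B}{n}.
\]
\end{lemma}

\begin{proof}
Let $V_m$ be the Kullback--Leibler divergence of $P_n$ from $P$ on the $2B_m$ pairs $(b,y)$. Then $D_m\le V_m$. By \citet[Theorem I.3]{agrawal}, the empirical divergence $V$ of $n$ samples on $k$ categories satisfies $\E e^{tV}\le(1-t/n)^{-(k-1)}$ for $0\le t<n$. Applying \eqref{eq:dv} to $\xi_m=nV_m/2-2B_m\log2$ gives $\E\av{V_m}\le(2K+3B)/n$.

Let $W_m(z)=-\log f_m[z]\ge0$. Then $PW_m=H_m(P)$, and $PW_m^2\le2$ because $t\log^2t\le1$. The difference $P_nW_m-H_m(P_n)$ is the conditional part of $V_m$, so by the chain rule
\begin{equation}\label{eq:chain}
P_nW_m-V_m\le H_m(P_n)\le P_nW_m .
\end{equation}
From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\E\exp(nt(P-P_n)W_m)\le\exp(nt^2)$ for all $t>0$. Then \eqref{eq:dv} gives $\E\av{(P-P_n)W_m}\le\inf_{t>0}(t+K/(nt))=2\sqrt{K/n}$. Combine this with \eqref{eq:chain}.
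\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The first inequality in \eqref{eq:main} holds because each $f_m$ is calibrated. For the second, we may assume $\tau:=(K+B)/n\le1$, since otherwise it is trivial. By Lemmas~\ref{lem:det}(ii) and~\ref{lem:conc},
\begin{equation}\label{eq:G}
\E\av{\norm{p_m-f_m}^2}\le\E\av{G_m}\le40\tau .
\end{equation}
Let $\epsilon=2\sqrt{K/n}+3\tau$. Apply Lemma~\ref{lem:step} with $r=n$, then Lemma~\ref{lem:det}(iii), then Lemma~\ref{lem:conc} at sample size $n+1$. This gives
\begin{equation}\label{eq:drift}
\tfrac12\E\,\spread\le\E\av{H_m(P)}-\E\av{H_m(P)}'+\epsilon+C\tau(2+\log(1/\tau)).
\end{equation}

We now show that the difference of entropies is small. The posterior $w$ minimizes $\nu\mapsto-\sum_m\nu_m\log Q_m+\KL(\nu\|\pi)$. Compare it with the nonrandom distribution $\nu=\E w'$. This has $\sum_m\nu_mB_m\le B$, and $\KL(\nu\|\pi)\le K$ by convexity. Lemma~\ref{lem:det}(i) gives
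\[
\av{H_m(P_n)}\le\sum_m\nu_mH_m(P_n)+\frac{K+B\Lambda}{n}.
\]
By \eqref{eq:chain}, $\E H_m(P_n)\le H_m(P)$, so the sum on the right has expectation at most $\E\av{H_m(P)}'$. Applying Lemma~\ref{lem:conc} to the left side, we obtain
\[
\E\av{H_m(P)}-\E\av{H_m(P)}'\le\epsilon+\frac{K+B\Lambda}{n}.
\]
Finally, since $K\le n$ and $B\ge1$,
\[
\tau\Big(2+\log\frac1\tau\Big)\le\frac Kn\Big(2+\log\frac nK\Big)+\frac Bn(2+\log n)\le C\Big(\sqrt{\frac Kn}+\frac{B\Lambda}n\Big).
\]
So \eqref{eq:drift} bounds $\E\,\spread$ by the right side of \eqref{eq:main}. The theorem follows from \eqref{eq:G} and
\begin{equation}\label{eq:tri}
\av{\norm{h-f_m}^2}\le2\spread+2\av{G_m}.
\end{equation}
\qed

\subsection{Proof of Corollary~\ref{cor}}

(a) This is the random-shift argument of \citet{bghn}. Let $R(v)$ be the grid point nearest to $v$. Given the data, let $f$ be a calibrated predictor chosen without reference to $U$. Then $P[(Y-f)\mathbf 1\{R(f)=k\}]=0$ for every grid point $k$. Hence
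\[
\ell_1\text{-ECE}(\tilde h)\le\sum_k\big|P[(Y-\tilde h)\mathbf 1\{R(h)=k\}]\big|\le2P(R(h)\ne R(f))+\norm{h-f}+\gamma/2 .
\]
On average over $U$, the probability on the right is at most $\norm{h-f}/\gamma$. Take the infimum over $f$ and then the expectation over the data. The result is at most $3\E\,\dist(h)/\gamma+\gamma/2\le4\gamma$. Markov's inequality gives marginal calibration.

(b) The function $\psi(v)=\phi(v)(Y-v)$ has $|\psi'|\le2$ and $|\psi''|\le3$, and $P\psi(f_m)=0$. Expand $\psi(f_m)$ around $h$ and average over $m$. Since $\av{f_m-h}=\av{f_m-p_m}$,
\[
|P\psi(h)|\le2\av{\norm{f_m-p_m}}+\tfrac32\av{\norm{f_m-h}^2}.
\]
Now apply \eqref{eq:G} and \eqref{eq:main}. The claim is trivial when $K+B\Lambda>n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

(a) If the feature values $(0,1)$ and $(1,0)$ occur equally often, then $Q_1=Q_2$ by symmetry. This has probability $\binom{2n}{n}4^{-n}\ge1/(2\sqrt n)$. Outside an event of exponentially small probability, both $p_m$ are uniformly within $1/128$ of $f_m$. When these two events hold, Proposition~\ref{prop:pool} gives $\sm(h)\ge1/32-2/128=1/64$.

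(b) We construct partitions that all have the same $B$ bin probabilities, which we call levels. The posterior will often be divided between two partitions that send a point to adjacent levels. The prediction then falls between levels, and this happens only at points with $Y=1$.

\textbf{Construction.} We choose a large integer $A$, then a small $c_0>0$, then a large $B_0$. All three are absolute constants. Until the last line of the proof, $c$ and $C$ do not depend on them. Put
\[
\omega=\frac{2\pi}B,\quad s=A^2B^4,\quad\mu=\frac sB,\quad\rho=\frac{c_0}{\log B},\quad J=\Big\lfloor\frac{\rho n}s\Big\rfloor,\quad v_k=e^{-2+\cos(\omega k)}\ \ (k\in\Z_B).
\]
The feature space contains an \emph{anchor} for each $k\in\Z_B$, with mass $(1-\rho)/B$ and $P(Y=1\mid k)=(v_k-\rho)/(1-\rho)$. It also contains the points $(j,x)\in\{1,\dots,J\}\times\Z_B$, each with mass $\rho/(JB)$ and $Y=1$. For each $\theta\in\Z_B^J$ there is a partition whose $k$th bin consists of anchor $k$ and all $(j,x)$ with $x+\theta_j=k$. This bin has mass $1/B$ and label mean $v_k$. There are $M_n=B^J$ partitions, so $(\log M_n)/n\to\lambda=c_0/(A^2B^4)$.

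From now on $B$ is fixed and $n\to\infty$. Statements about the data hold with probability tending to one, and $o(1)$ terms are uniform in $\theta$ and $j$.

Let $N_j=(N_{jx})_{x\in\Z_B}$ be the sample counts of the points $(j,x)$, and let $N$ be a vector of $B$ independent $\mathrm{Poisson}(\mu)$ variables. Any two of the $N_j$ converge jointly to independent copies of $N$, and their moments stay bounded. By Chebyshev's inequality,
\begin{equation}\label{eq:lln}
\frac1J\sum_jF(N_j)\to\E F(N)\quad\text{in probability, for every $F$ of at most linear growth.}
\end{equation}

Consider the joint posterior of $\theta$ and the bin probabilities $\vartheta\in(0,1)^B$. Then $h(j,x)$ is the posterior mean of $\vartheta_{x+\theta_j}$, and the prediction at anchor $k$ is the posterior mean of $\vartheta_k$. Put $u_k=\log(\vartheta_k/v_k)$. Given $\vartheta$, the $\theta_j$ are independent, and $\theta_j$ has probabilities proportional to
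\begin{equation}\label{eq:weights}
\exp\Big(\sum_xN_{jx}\cos(\omega(x+\theta_j))+\sum_x(N_{jx}-\mu)u_{x+\theta_j}\Big).
\end{equation}
The second sum is at most $\delta(N_j,u):=\max_{t}|\sum_x(N_{jx}-\mu)u_{x+t}|$ in absolute value.

\textbf{Step 1: the second sum is usually small.} Let $L=\sqrt{\mu\log(2B)}$, and let $|\cdot|$ be the Euclidean norm. If $|u|=1$ and $|\beta|\le1$, then $\log\E\exp(\beta\sum_x(N_x-\mu)u_x)\le\mu\beta^2$. The usual bound on the maximum of $2B$ variables, with $\beta=L/\mu$, gives $\E\delta(N,u)\le2L|u|$. The function $\delta(N,\cdot)$ is homogeneous and $|N-\mu\mathbf 1|$-Lipschitz. Applying \eqref{eq:lln} on a finite net of the unit sphere, we get
\begin{equation}\label{eq:unif}
\frac1J\sum_j\delta(N_j,u)\le3L|u|\qquad\text{for all }u\in\mathbb R^B .
\end{equation}

For a partition $\theta$, put $e_k=\frac Bn\sum_j(N_{j,k-\theta_j}-\mu)$. By \eqref{eq:unif}, $e\cdot u\le3BJL|u|/n$ for all $u$. Thus $|e|\le3\zeta$ for every $\theta$, where
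\[
\zeta:=\frac{\rho L}{\mu}=\frac{\rho}{AB}\sqrt{\frac{\log(2B)}B}.
\]
Bin $k$ contains $\frac nB(v_k+e_k+o(1))$ ones and $\frac nB(1-v_k+o(1))$ zeros. Given $\theta$, the variable $\vartheta_k$ therefore has a Beta distribution with mean $(v_k+e_k)/(1+e_k)+o(1)$ and variance $o(1)$. Since $v_k\ge e^{-3}$, the event $\mathcal U=\{|u|\le C\zeta\}$ has posterior probability $1-o(1)$. This has two consequences.

First, replacing $\vartheta$ by $v$ changes each prediction by at most $C\zeta$ for large $n$. Second, let $\bar\delta_j$ be the posterior mean of $\delta(N_j,u)\mathbf 1_{\mathcal U}$. Then \eqref{eq:unif} gives
\begin{equation}\label{eq:deltabar}
\frac1J\sum_j\bar\delta_j\le CL\zeta=C\rho\log(2B)\le Cc_0 .
\end{equation}

\textbf{Step 2: the first sum often has a near tie.} Let $W=\sum_xN_xe^{i\omega x}$. For $t\in\Z_B$, write $We^{i\omega(t+1/2)}=\xi+i\xi'$, and let $E_t$ be the event $\{\xi\ge\sqrt s,\ |\xi'|\le1/\omega\}$. The events $E_t$ are disjoint, because $E_t$ confines the argument of $\xi+i\xi'$ to within $1/(\omega\sqrt s)<\omega/2$ of zero.

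As a vector in $\mathbb R^2$, $W$ is a sum of $s$ i.i.d.\ terms, each a sum of $\mathrm{Poisson}(1)$ uniform $B$th roots of unity. These terms have mean zero, covariance $I/2$ and third absolute moment at most $C$. By the Berry--Esseen theorem for convex sets \citep{bentkus}, the probability that $W/\sqrt s$ lies in any convex set is within $C/\sqrt s$ of the $\mathcal N(0,I/2)$ probability. So $\Pr(E_t)\ge(cB-C)/\sqrt s$, and $\Pr(\bigcup_tE_t)\ge c/A$ for $B\ge B_0$.

Call $j$ \emph{good} if $N_j\in E_t$ for some $t$ and $\bar\delta_j\le e^{-A}$. By \eqref{eq:lln}, \eqref{eq:deltabar} and Markov's inequality, the fraction of good $j$ is at least $c/A-Cc_0e^A$. We choose $c_0$ so small that this is at least $c/(2A)$.

\textbf{Step 3: the posterior of a good $\theta_j$.} Fix a good $j$ and its $t$. Write $\theta_j=t+\frac12+\ell$, where $\ell$ is a half-integer in $(-B/2,B/2]$. The first sum in \eqref{eq:weights} equals $\xi\cos(\omega\ell)-\xi'\sin(\omega\ell)$. Its values at $\ell=\pm\frac12$ differ by at most one, and the larger is at least $\xi\cos(\omega/2)$. For $|\ell|\ge\frac32$ we have
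\[
\cos(\omega/2)-\cos(\omega\ell)\ge\frac{2\omega^2\ell^2}{\pi^2}-\frac{\omega^2}8\ge\frac{\omega^2\ell^2}8 .
\]
So the value at $\ell$ is below the larger central value by at least $4A\ell^2-|\ell|\ge3A\ell^2$.

Write $\delta=\delta(N_j,u)$. Given $\vartheta$, each $\ell$ with $|\ell|\ge\frac32$ has probability at most $\min(1,e^{2\delta-3A\ell^2})$. The conditional mean of $|\ell|\mathbf 1\{|\ell|\ge\frac32\}$ is therefore at most $Ce^{-A}$ if $\delta\le1$. It is at most $C\delta$ if $\delta>1$, as one sees by splitting the sum at $\ell^2=\delta$. If $\delta\le1$, the two central values also have conditional probabilities within a factor $e^3$ of each other.

Now average over $\vartheta$ and use $\bar\delta_j\le e^{-A}$. We find that $\theta_j=t$ and $\theta_j=t+1$ each have posterior probability at least $c$, and that the posterior mean of $|\ell|\mathbf 1\{|\ell|\ge\frac32\}$ is at most $Ce^{-A}+o(1)$.

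\textbf{Step 4: the calibration error.} Let $\phi(v)=\min_k|v-v_k|$, which is nonnegative and $1$-Lipschitz. Take a good $j$ and any $x$ with $k:=x+t\in[B/6,B/3]$. Then $v_k-v_{k+1}\ge c/B$, and no level lies strictly between these two. All consecutive levels differ by at most $C/B$. By Steps 1 and 3,
\[
\big|h(j,x)-\big(qv_k+(1-q)v_{k+1}\big)\big|\le Ce^{-A}/B+C\zeta
\]
for some $q\in[c,1-c]$. For $A$ and $B_0$ large, this gives $\phi(h(j,x))\ge c/B$. These points have total mass at least $c\rho/A$.

At every point $(j,x)$ we have $Y-h\ge1/2$, since $v_k\le e^{-1}$. At the anchors, $\phi(h)\le C\zeta$. Hence, for $B_0$ large,
\[
\sm(h)\ge P[\phi(h)(Y-h)]\ge\frac{c\rho}{AB}-C\zeta\ge\frac{c\rho}{2AB}.
\]
Since $A$ and $c_0$ are absolute constants, this is at least $c\lambda^{1/4}/\log(1/\lambda)$. \qed

\subsection{Proof of Theorem~\ref{thm:quantile}}

Let $\Delta=\sup(\sqrt{P_n(F)}-\sqrt{P(F)})^2$, where $F$ ranges over the sets $\{g(X)\in I,\,Y=y\}$ with $I$ an interval. We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem 5.1]{bbl}. For a class of sets with at most $\Gamma$ traces on any $2n$ points, they state that with probability at least $1-2\delta$, every set $F$ in the class satisfies
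\[
|P_n(F)-P(F)|\le2\sqrt{\max(P_n(F),P(F))\log(4\Gamma/\delta)/n}.
\]
Here $\Gamma\le2(2n+1)^2$, so integrating the tail gives $\E\Delta\le C\log(2n)/n$. Every partition into at most $B$ intervals has $D_m\le2B\Delta$. By Lemma~\ref{lem:det}(ii),
\begin{equation}\label{eq:Gint}
\E\max_mG_m\le CB\log(2n)/n .
\end{equation}
Each $f_m$ is calibrated however its bins were chosen. By \eqref{eq:tri}, it remains to bound $\E\,\spread$.

(a) We may assume that $\log M\le r$ and $\tau:=B\Lambda/n\le1$. Let $H^*=\min_mH_m(P)$. Condition on $Z_1,\dots,Z_{n-r}$, and apply Lemma~\ref{lem:conc} to $w'$ and the remaining $r+1$ points, with $K=\log M$. This gives
\[
\E\av{H_m(P')}'\ge\E H^*-C\Big(\sqrt{\frac{\log M}r}+\frac Br\Big).
\]
Next, in the variational characterization of $w$, compare $w$ with a point mass at a minimizer of $H_m(P)$. Lemma~\ref{lem:det}(i) and (iv) give
\[
\av{H_m(P)}\le H^*+8\sqrt{B\Delta}+\frac{\log M+B\Lambda}n .
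\]
Insert both bounds into Lemma~\ref{lem:step}, using Lemma~\ref{lem:det}(iii) and \eqref{eq:Gint}. The remaining terms are at most $C\tau(2+\log(1/\tau))\le C\sqrt\tau$.

(b) We may assume $\log M\le n$. Condition on the scores. The partitions and priors are then fixed, and the $Y_i$ are independent with means $\eta_i$ satisfying $\eta_i(1-\eta_i)\ge\kappa$. Keeping the partitions and priors unchanged, let $w^i$ be the posterior computed without point $i$, and let $p_m^i$ be the corresponding prediction of partition $m$ at $X_i$. Put $h^i=\sum_mw^i_mp^i_m$ and $\sigma_i^2=\sum_mw_m^i(p_m^i-h^i)^2$. None of these depends on $Y_i$.

By Bayes' rule, $w_m=w_m^ip_m^i/h^i$ if $Y_i=1$, and $w_m=w_m^i(1-p_m^i)/(1-h^i)$ if $Y_i=0$. So $\av{p_m^i}$ equals $h^i+\sigma_i^2/h^i$ in the first case and $h^i-\sigma_i^2/(1-h^i)$ in the second. In both cases $w_m\le w_m^i/(h^i(1-h^i))$. Therefore
\begin{equation}\label{eq:flip}
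\E\big[(Y_i-\eta_i)\av{p_m^i}\big]=\eta_i(1-\eta_i)\,\E\frac{\sigma_i^2}{h^i(1-h^i)}\ge\kappa\,\E\av{(p_m^i-h^i)^2}.
\end{equation}
If $X_i\in b$, then $|p_m^i-p_m(X_i)|\le1/N_b$. Hence $\sum_i|p_m^i-p_m(X_i)|\le B$ for every $m$. Let $\widehat\spread=\frac1n\sum_i\av{(p_m(X_i)-h(X_i))^2}$ be the empirical spread. Replacing the mean $h(X_i)$ by $h^i$ can only increase this sum, so \eqref{eq:flip} gives
\[
n\,\E\,\widehat\spread\le2B+\frac2\kappa\Big(B+\E\max_m\sum_i(Y_i-\eta_i)p_m(X_i)\Big).
\]

Let $\xi_b=\sum_{i:X_i\in b}(Y_i-\eta_i)$, and let $\bar p_b\in[0,1]$ be the conditional expectation of $p_m$ on bin $b$. Summing over nonempty bins,
\[
\sum_i(Y_i-\eta_i)p_m(X_i)\le\sum_b\bar p_b\xi_b+\sum_b\xi_b^2/N_b .
\]
By Hoeffding's lemma, the first sum on the right has expected maximum over $m$ at most $\sqrt{(n/2)\log M}$. The same lemma implies $\E e^{\xi_b^2/N_b}\le\sqrt2$. The $\xi_b$ of one partition are independent, so the second sum has expected maximum at most $\log M+B$. Thus $\E\,\widehat\spread\le(C/\kappa)(\sqrt{\log M/n}+B/n)$.

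Finally, $\spread=\frac12\sum_{m,m'}w_mw_{m'}\norm{p_m-p_{m'}}^2$, and $\widehat\spread$ has the same form with $P_n$ in place of $P$. Each difference $p_m-p_{m'}$ is constant on each of at most $2B$ intervals. Every interval $I$ satisfies $P(g(X)\in I)\le2P_n(g(X)\in I)+4\Delta$. So $\spread\le2\widehat\spread+4B\Delta$, and taking expectations over the scores completes the proof. \qed

\end{document}
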